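# Two-Timescale Actor-Critic with a Wrong Average Cost: Implicit Entropy Regularization and Sharp Thresholds for the Linear Quadratic Regulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-cost actor-critic (AC) algorithms subtract an estimate of the average cost from every temporal difference. Existing analyses treat the error of this estimate as a perturbation that must vanish. We determine what single-sample two-timescale AC learns on the linear quadratic regulator (LQR) when the error persists. An error $\tau$ turns the cost $J$ exactly into $J-\tau h$, where $h$ is the entropy of the stationary distribution. For $0\le\tau<\tau_c$, with $\tau_c$ explicit, the algorithm finds the global minimizer of this objective with $\mathcal O(\epsilon^{-1})$ samples. It estimates no density, and the stability of its iterates is proved. Both ends of the window are sharp in every state dimension $d\ge2$: spurious attractors can occur at every ratio $\tau/\tau_c\notin[0,1]$. Deleting the estimator multiplies the equilibrium cost by at most 2 when $d=1$, and by an unbounded factor when $d\ge2$. On a controlled random walk whose optimal gain tends to zero, the gain learned without the estimator tends to $(1-2/d)_+I$.

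## 1 Introduction

An actor-critic (AC) method improves a policy along directions supplied by a learned value function. In average-cost problems it carries a third recursion, a scalar estimate of the average cost. This number is subtracted from each temporal difference (TD), and we call it the *baseline*.

Chen et al. (2023) analyzed this three-part algorithm on the linear quadratic regulator (LQR), with one sample per iteration. Their proof shows that the baseline error vanishes, then that the critic error vanishes, and finally that the actor converges. Such an argument cannot identify the limit if the baseline stays wrong, as happens when it is stale, clipped too low, or omitted.

One might expect the error to be harmless, because adding a constant to all costs does not change the optimal policy. However, the standard LQR critic is a homogeneous quadratic form. It has no constant feature, and the error enters the coefficients that the actor reads. This leads to our question: *what does single-sample AC learn when its average-cost estimate is wrong, and for which errors does it still converge globally?*

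We show that the algorithm remains a gradient method, for an objective that trades cost against the entropy of the stationary distribution. Overestimates reward entropy and underestimates penalize it. The two signs produce very different landscapes. Table 1 places the resulting guarantee among earlier ones.

| Reference | Baseline | Objective | Stability of iterates | Sample complexity |
|---|---|---|---|---|
| Chen et al. (2023) | Consistent | $J$ | Assumed | $\mathcal O(\epsilon^{-2.5})$ |
| Chen, Duan, and Zhao (2024) | Consistent | $J$ | Assumed | $\mathcal O(\epsilon^{-2})$ |
| This paper (Theorem 5) | Offset by $\tau$, or frozen at $b$ | $J-\tau h$, or $(J-b)e^h$ | With high probability | $\mathcal O(\epsilon^{-1})$ |

*Table 1: Global guarantees for single-sample AC on LQR.*

### 1.1 Main Contribution

- We identify the objective that AC optimizes. It is $J-\tau h$ if the baseline is off by $\tau$, and $(J-b)e^h$ if the baseline is frozen at $b$. Both identities hold for errors of any size.

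- We find the exact range of errors for which this objective is always free of spurious attractors. It is $0\le\tau/\tau_c\le1$ for $d\ge2$, and $\tau/\tau_c\le1$ for $d=1$. Within this range the excess LQR cost is at most $|\tau|d/2$. For underestimates with $d\ge2$, no bound in terms of $|\tau|$ and $d$ exists.

- We show that subtracting a constant from the TD error solves LQR with a stationary-entropy bonus using $\mathcal O(\epsilon^{-1})$ samples. If the exploration covariance is also learned, this holds for every $\tau>0$.

- We compute the worst-case price of deleting the estimator in every dimension.

### 1.2 Related Work

**RL algorithms for LQR.** Fazel et al. (2018) proved gradient domination for LQR. Yang et al. (2019) analyzed double-loop AC and computed the mean TD operator for quadratic features. We use both calculations, as did Chen et al. (2023). For the unregularized cost, $\widetilde{\mathcal O}(\epsilon^{-1})$ bounds are known for multi-sample AC (Zhou and Lu 2023; Ju, Kotsalis, and Lan 2022) and for stochastic policy gradient (Li and Xie 2026). The last work proves stability with a better dependence on the confidence level than ours. Na and Lee (2026) prove stability for a deterministic single-loop iteration. These works do not address a persistent baseline error.

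**Baselines and implicit bias.** Naik et al. (2024) note that, in the tabular discounted case, a wrong average reward shifts all values equally. Reward shifts and policy-gradient baselines are known to affect exploration (Sun et al. 2022; Chung et al. 2021). Hu, Ji, and Telgarsky (2022) show that AC favors high action entropy among optimal policies. Here the objective itself changes, and the entropy is that of the stationary distribution. The closest classical idea is the reduction of an average-cost problem to a shortest path problem with a guessed average cost (Bertsekas 1998). Section 3 explains the connection.

**Entropy of the stationary distribution.** Hazan et al. (2019) maximize state entropy using planning and density estimation oracles. For concave utilities of the occupancy measure, global sample complexities include $\widetilde{\mathcal O}(\epsilon^{-2})$ on finite spaces (Zhang et al. 2021) and $\mathcal O(\epsilon^{-4})$ with a fitted occupancy model (Barakat et al. 2024). Our faster rate is specific to linear Gaussian systems and needs no occupancy estimate.

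**Notation.** We write $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The spectral norm is $\|\cdot\|_2$ and the spectral radius is $\rho(\cdot)$. Superscripts such as $X^{21}$ denote blocks in the state-action partition. The $e_i$ are coordinate vectors, and $a_+=\max(a,0)$.

## 2 Preliminaries

### 2.1 The Linear Quadratic Regulator Problem

The state $x\in\mathbb R^d$ and action $u\in\mathbb R^k$ produce the next state and cost
$$x'=Ax+Bu+\epsilon,\qquad c(x,u)=x^\top Qx+u^\top Ru,$$
with independent noise $\epsilon\sim\mathcal N(0,D_0)$. We assume that $Q,R,D_0\succ0$, that $(A,B)$ is stabilizable, and that $B\ne0$. Put
$$z=(x,u),\qquad M=[A\ \ B],\qquad \Gamma=\operatorname{diag}(Q,R).$$

Let $\mathbb K=\{K:\rho(A-BK)<1\}$. For $K\in\mathbb K$, write $F=A-BK$ and let $P_K$ solve $P_K=Q+K^\top RK+F^\top P_KF$. We use three classical facts (Anderson and Moore 2007). The optimal gain $K^*$ is unique and independent of the noise. The matrix $P^*=P_{K^*}$ is the stabilizing Riccati solution and is continuous in $(A,B,Q,R)$. Finally, $P_K\succeq P^*$ for all $K\in\mathbb K$.

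### 2.2 Actor-Critic for LQR

The policy $\theta=(K,\Lambda)$ draws $u\sim\mathcal N(-Kx,\Lambda)$. We consider two parameter sets $\Theta$.

- Under *fixed exploration*, $\Lambda=\sigma^2I$ and $\Theta=\mathbb K$. This is the setting of Chen et al. (2023). We write $D_\sigma=D_0+\sigma^2BB^\top$ and $J^*=J(K^*)$.
- Under *learned exploration*, $\Theta=\mathbb K\times\{\Lambda\succ0\}$.

In stationarity, $x\sim\mathcal N(0,D)$ and $z\sim\mathcal N(0,\Sigma)$, where
$$D=FDF^\top+D_0+B\Lambda B^\top,\qquad \Sigma=\begin{bmatrix}D&-DK^\top\\-KD&KDK^\top+\Lambda\end{bmatrix}.\tag{1}$$
The average cost and, up to an additive constant, the stationary entropy are
$$J(\theta)=\langle\Gamma,\Sigma\rangle,\qquad h(\theta)=\tfrac12\log\det\Sigma=\tfrac12\log\det D+\tfrac12\log\det\Lambda.$$
Under fixed exploration, $h$ is the state entropy plus a constant.

Set $N=\begin{bmatrix}I\\-K\end{bmatrix}$ and $L=NM$. The next state-action pair $z'$ is $Lz$ plus independent nondegenerate Gaussian noise, and $\rho(L)=\rho(F)<1$.

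The next two lemmas are standard. The first is the covariance parameterization of LQR (see Cohen et al. 2018). The second is the cost difference formula of Fazel et al. (2018), stated for a possibly indefinite weight.

**Lemma 1.** *The map $(K,\Lambda)\mapsto\Sigma$ is a diffeomorphism from $\mathbb K\times\{\Lambda\succ0\}$ onto the convex set*
$$\mathcal C=\{\Sigma\succ0:\Sigma^{11}=M\Sigma M^\top+D_0\}.$$
*In both settings, every set $\{\theta\in\Theta:J\le\ell,\ h\ge\ell'\}$ is compact.*

**Lemma 2.** *Let $X$ be symmetric and let $\Omega=X+L^\top\Omega L$ at the policy $\theta$. Mark the quantities of a second policy with bars, and put $\Delta=\bar K-K$ and $E=\Omega^{22}K-\Omega^{21}$. Then*
$$\langle X,\bar\Sigma-\Sigma\rangle=\operatorname{Tr}\big(\bar D(2\Delta^\top E+\Delta^\top\Omega^{22}\Delta)\big)+\langle\Omega^{22},\bar\Lambda-\Lambda\rangle.$$

## 3 Single-sample Natural Actor-Critic with a Wrong Baseline

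We study the following algorithm with either an *offset baseline* $b_t=\eta_t+\tau$ or a *frozen baseline* $b_t=b$.

> **Algorithm 1.** Input: $\theta_0\in\Theta$, a symmetric $\Omega_0$, a scalar $\eta_0$, and step sizes $\alpha_t,\beta_t$. For $t=0,1,\dots$, while $\theta_t\in\Theta$:
>
> 1. Draw a fresh stationary pair $z_t$ under $\theta_t$. Observe its cost $c_t$ and the next pair $z_t'$.
> 2. TD error: $\delta_t=c_t-b_t+z_t'^\top\Omega_tz_t'-z_t^\top\Omega_tz_t$.
> 3. Average cost: $\eta_{t+1}=\eta_t+\beta_t(c_t-\eta_t)$.
> 4. Critic: $\Omega_{t+1}=\Omega_t+\beta_t\delta_tz_tz_t^\top$.
> 5. Actor: $K_{t+1}=K_t-\alpha_t(\Omega_{t+1}^{22}K_t-\Omega_{t+1}^{21})$.
> 6. Under learned exploration only: $\Lambda_{t+1}=\Lambda_t-\alpha_t\Lambda_t\Omega_{t+1}^{22}\Lambda_t$.

With fixed exploration and $\tau=0$, this is the algorithm of Chen et al. (2023) without its two projections. We keep their stationary sampling model. Freezing the baseline at $b=0$ amounts to deleting the average-cost estimator.

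Define the potentials
$$f_\tau=J-\tau h,\qquad g_b=(J-b)e^h.$$

**Proposition 3.** *Fix $\theta\in\Theta$ and a baseline value $b$, and put $\tau=b-J(\theta)$. The mean critic update is*
$$\mathbb E[\delta zz^\top]=2\Sigma(\Gamma+L^\top\Omega L-\Omega)\Sigma-\tau\Sigma.\tag{2}$$
*Its unique zero $\Omega=\Omega_{\theta,\tau}$ solves*
$$\Omega=\Gamma-\tfrac\tau2\Sigma^{-1}+L^\top\Omega L.\tag{3}$$
*For this $\Omega$, with $\tau$ held fixed when differentiating $f_\tau$,*
$$\nabla_Kf_\tau=2(\Omega^{22}K-\Omega^{21})D,\qquad\nabla_\Lambda f_\tau=\Omega^{22},\qquad\nabla g_b=e^h\nabla f_\tau.\tag{4}$$

Up to a constant, $-\frac12z^\top\Sigma^{-1}z$ is the stationary log-density. Equation (3) therefore says that the critic evaluates the cost plus $\tau$ times the log-density, although it never forms $\Sigma^{-1}$.

The potential $g_b$ has an interpretation that our proofs do not use. The factor $e^h$ is proportional to the reciprocal of the stationary density at the origin. By the formula of Kac (1947), $g_b$ is then a rescaled total of $c-b$ over an excursion from a small neighborhood of the origin. A critic whose features vanish at the origin acts as if the origin were a terminal state.

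## 4 Main Theory

Write $\Phi=f_\tau$ for an offset baseline and $\Phi=g_b$ for a frozen one. A compact set $\mathcal S\subset\Theta$ is a *well around $\theta_0\in\mathcal S$* if $\Phi(\theta_0)<\min_{\partial\mathcal S}\Phi$. A *trap* is a well that contains no global minimizer of $\Phi$. We use the step sizes
$$\alpha_t=\frac{c_\alpha}{(t+t_0)^s},\qquad\beta_t=\frac1{(t+t_0)^v},\qquad 0<v<s,\quad\tfrac12<s\le1.$$
Here $c_\alpha>0$ is arbitrary if $s<1$, and sufficiently large if $s=1$.

We first connect the stochastic iterates to the potential.

**Theorem 4.** *Let $\mathcal S$ be a well around $\theta_0$, let $\Phi_*=\min_{\mathcal S}\Phi$, and let $p\in(0,1)$. For all sufficiently large $t_0$ there is an event $\mathcal E$ of probability at least $1-p$ with the following properties.*

*(a) On $\mathcal E$, every $\theta_t$ lies in $\mathcal S$. In particular, every gain is stabilizing.*

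*(b) If all critical points in $\mathcal S$ have value $\Phi_*$, then $\Phi(\theta_t)\to\Phi_*$ almost surely on $\mathcal E$.*

*(c) If $\|\nabla\Phi\|^2\ge\mu(\Phi-\Phi_*)$ on $\mathcal S$ for some $\mu>0$, then*
$$\mathbb E\big[(\Phi(\theta_t)-\Phi_*)\mathbf 1_{\mathcal E}\big]=\mathcal O(t^{-s}).$$

Global convergence thus depends on the landscape. Under fixed exploration, put
$$H^*=R+B^\top P^*B,\qquad\tau_c=\frac{2}{d\,\lambda_{\max}\big((H^*)^{-1}B^\top D_\sigma^{-1}B\big)}.$$
Since $B^\top D_\sigma^{-1}B\preceq\sigma^{-2}I$, we have $\tau_c\ge2\sigma^2\lambda_{\min}(R)/d$ whatever the dynamics.

**Theorem 5.** *In each case below, $\Phi$ has a unique global minimizer $\theta^\star$. Moreover, there is a well around $\theta_0$ that contains $\theta^\star$ and satisfies the hypothesis of Theorem 4(c).*

*(a) Fixed exploration, with offset $0\le\tau<\tau_c$ and any $K_0\in\mathbb K$.*

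*(b) Fixed exploration, with a frozen baseline satisfying $J(K_0)<b<J^*+\tau_c$.*

*(c) Learned exploration, with any $\theta_0$ and either any offset $\tau>0$ or any frozen baseline $b>J(\theta_0)$.*

Take $s=1$ and apply Markov's inequality. At any fixed confidence level, the last iterate is then $\epsilon$-optimal for $\Phi$ after $\mathcal O(\epsilon^{-1})$ samples. The constants depend on the instance, the baseline, the initialization and the confidence level.

In case (c) with an offset, the limit is also optimal among nonlinear policies. Any stationary law with finite cost has a second-moment matrix satisfying the linear constraint in $\mathcal C$, and a centered Gaussian maximizes entropy for given second moments.

The next theorem shows that neither end of the window in case (a) can be moved when $d\ge2$.

**Theorem 6.** *Fix $d\ge1$ and $\kappa\in\mathbb R$. Consider all instances with state dimension $d$, fixed exploration, and offset $\tau=\kappa\tau_c$.*

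*(a) Suppose that $0\le\kappa\le1$, or that $d=1$ and $\kappa<0$. Then no instance has a trap. Every critical point $K$ of $f_\tau$ is a global minimizer and satisfies*
$$J(K)-J^*\le|\tau|d/2.$$

*(b) In every other case, some single-input instance has a trap.*

*(c) If $d\ge2$ and $\kappa<0$, this instance can be chosen so that $(J(K)-J^*)/|\tau|$ exceeds any prescribed number at every global minimizer $K$ of $f_\tau$.*

By Theorem 4(a), these traps hold the stochastic algorithm forever, with probability tending to one as $t_0\to\infty$. Finally, we delete the estimator.

**Theorem 7.** *Use fixed exploration and the frozen baseline $b=0$. Over all instances of state dimension $d$ and all critical points $K$ of $g_0$,*
$$\sup\frac{J(K)}{J^*}=\begin{cases}2,&d=1,\\ \infty,&d\ge2.\end{cases}$$
*Both values are approached in Example 3 as $\nu\to0$. There $g_0$ has a single critical point $K_\nu$, to which Algorithm 1 converges from every $K_0\in\mathbb K$ in the sense of Theorem 4(b). As $\nu\to0$, we have $K^*\to0$ but*
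$$K_\nu\to(1-2/d)_+I.$$

**Proof Sketch:**

1. Control the iterates. We add to $\Phi$ a term linear in the critic error, chosen to cancel the first-order effect of that error on the actor. This adapts the decoupling idea of Konda and Tsitsiklis (2004). One drift inequality then yields both stability and the rate.

2. Establish the window. The entropy bonus subtracts $\frac\tau2B^\top S_KB$ from the curvature in the action, where $S_K$ is the value matrix of the weight $D^{-1}$. The identity $\operatorname{Tr}(S_KD_\sigma)=d$ bounds this loss uniformly over all stabilizing gains.

3. Prove sharpness. A delay line saturates that bound and has two competing minima. For negative offsets, a gain that cancels a disturbance creates a deep second minimum by making $D$ nearly singular.

## 5 Examples

The following systems give the lower bounds and are analyzed in Appendix A. In each, $D_0=D_\sigma-\sigma^2BB^\top$ is positive definite.

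**Example 1 (delay line).** Let $Z$ be the shift with $Ze_i=e_{i+1}$ for $i<d$ and $Ze_d=0$. For $a\ge0$ and $\varepsilon>0$, take
$$A=Z+ae_1e_d^\top,\quad B=e_1,\quad Q=I,\quad R=1,\quad\sigma^2=\tfrac12,\quad D_\sigma=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon).$$

**Example 2 (disturbance cancellation).** For $d\ge2$ and $\mu,\varepsilon,q\in(0,1)$, take
$$A=(1-\mu)I+\mu e_1e_2^\top,\quad B=\mu e_1,\quad Q=qI,\quad R=1,\quad\sigma^2=\tfrac\varepsilon2,\quad D_\sigma=\mu\operatorname{diag}(\varepsilon,1,\dots,1).$$

**Example 3 (controlled random walk).** For $\nu\in(0,1)$, take
$$A=B=R=D_\sigma=I_d,\qquad Q=\nu^4I_d,\qquad\sigma^2=\nu.$$

| Dimension | Learned gain $K_\nu$ | $J(K_\nu)/J^*$ |
|---|---|---|
| $d=1$ | $\sim2\nu I$ | $\to2$ |
| $d=2$ | $\sim\sqrt{2\nu}\,I$ | $\sim(2\nu)^{-1/2}$ |
| $d\ge3$ | $\to(1-2/d)I$ | $\sim\frac{d-2}{(d+2)\nu}$ |

*Table 2: Example 3 without the average-cost estimator, as $\nu\to0$.*

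Table 2 agrees with the excursion interpretation and with Pólya's recurrence theorem. A walk in one or two dimensions returns to the origin unaided, and the learned gain vanishes. In three or more dimensions the walk is transient, and the algorithm pays to bring it back.

## 6 Conclusion and Discussion

On LQR, the error of the average-cost estimate is an entropy coefficient. A moderate overestimate gives a globally convergent method for state-entropy regularization. An underestimate can create competing attractors at any ratio to $\tau_c$. The analysis uses Gaussian noise and fresh stationary samples, and we have not optimized its dependence on the confidence level. Single-trajectory sampling and non-Gaussian noise are left open.

## A Proof of Main Theorems

### A.1 Convergence of the Iterates

**Proof of Theorem 4.** Positive constants $c,C$ may change from line to line. They do not depend on $t$, $t_0$ or $c_\alpha$. Let $\mathbb E_t$ denote expectation given the samples before time $t$, and put $r_t=\alpha_t/\beta_t$.

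By taking $t_0$ large, after taking $c_\alpha$ large if $s=1$, we can make $\beta_0$, $r_0$ and $\sum_t\alpha_t^2$ as small as needed, and $\inf_t(t+t_0)\alpha_t$ as large as needed. In particular,
$$\alpha_t\le r_t\le1,\qquad0\le r_t-r_{t+1}\le r_t\alpha_t,\qquad0\le\alpha_t-\alpha_{t+1}\le\frac{\alpha_t}{t+t_0}\le\alpha_t^2.\tag{5}$$

*Step 1: the recursions.* Let $w=(\eta,\Omega)$ and $w^*(\theta)=(J(\theta),\Omega_{\theta,\tau})$, where $\tau=b-J(\theta)$ if the baseline is frozen. Put $y_t=w_t-w^*(\theta_t)$. By (2),
$$w_{t+1}=w_t-\beta_t\mathcal A_{\theta_t}y_t+\beta_t\xi_t,\qquad\mathbb E_t\xi_t=0,$$
where
$$\mathcal A_\theta(a,Y)=\big(a,\ 2\Sigma(Y-L^\top YL)\Sigma+\iota a\Sigma\big).$$
Here $\iota=1$ for an offset baseline and $\iota=0$ for a frozen one. The increment is affine in $w_t$, with coefficients polynomial in a Gaussian vector. Hence $\mathbb E_t\|\xi_t\|^4\le C(1+\|y_t\|)^4$ when $\theta_t\in\mathcal S$.

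Let $\hat Y=\Sigma^{1/2}Y\Sigma^{1/2}$ and $\hat L=\Sigma^{-1/2}L\Sigma^{1/2}$. Since $\Sigma-L\Sigma L^\top\succ0$, we have $\|\hat L\|_2<1$. By compactness, on $\mathcal S$,
$$\langle Y,\Sigma(Y-L^\top YL)\Sigma\rangle=\|\hat Y\|^2-\langle\hat Y,\hat L^\top\hat Y\hat L\rangle\ge c\|Y\|^2.$$
Give the scalar coordinate of $w$ a sufficiently large weight in the inner product. Young's inequality then gives $\langle y,\mathcal A_\theta y\rangle\ge c\|y\|^2$ on $\mathcal S$. We use this inner product for $w$, including in adjoints.

The actor update has the form $\theta_{t+1}=\theta_t-\alpha_t\mathcal B_{\theta_t}w_{t+1}$, with $\mathcal B_\theta$ linear. By (4), $\mathcal B_\theta w^*(\theta)=\mathcal M_\theta\nabla\Phi(\theta)$, where
$$\mathcal M_\theta(X,Y)=(\tfrac12XD^{-1},\ \Lambda Y\Lambda).$$
This map is multiplied by $e^{-h}$ for a frozen baseline, and its second component is absent under fixed exploration. It is uniformly positive definite on $\mathcal S$. All these objects are smooth in $\theta$.

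*Step 2: a Lyapunov function.* Put $\ell_0=\Phi(\theta_0)-\Phi_*$ and choose
$$\ell_0<\ell<\ell_1<\ell_2<\min_{\partial\mathcal S}\Phi-\Phi_*.$$
Take a smooth nondecreasing function $\chi$ that is the identity up to $\ell_1$ and constant from $\ell_2$ on. Let $G=\chi(\Phi-\Phi_*)$ on $\mathcal S$, and extend it by that constant to the whole Euclidean parameter space.

The function $G$ is smooth and nonnegative, with bounded Hessian, so $\|\nabla G\|^2\le CG$. The open set $\{G<\ell_1\}$ lies in $\mathcal S$, and $G=\Phi-\Phi_*$ on it. Using a cutoff equal to one on $\mathcal S$, we also extend $w^*$ to a smooth compactly supported function.

Define, with value zero outside $\mathcal S$,
$$\psi_t(\theta)=\big[\mathcal B_\theta(r_t\mathcal A_\theta^{-1}-\alpha_tI)\big]^\top\nabla G(\theta).$$
By (5), $\psi_t$ is $Cr_t$-Lipschitz and satisfies
$$\|\psi_t\|\le Cr_t\|\nabla G\|,\qquad\|\psi_{t+1}-\psi_t\|\le Cr_t\alpha_t\|\nabla G\|.$$
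For a constant $\lambda\ge1$ to be chosen, set
$$U_t=G(\theta_t)+\lambda r_t^2\|y_t\|^2,\qquad V_t=U_t-\langle\psi_t(\theta_t),y_t\rangle.$$
These are defined even at a step that leaves $\Theta$. We have $|V_t-U_t|\le C\lambda^{-1/2}U_t$, so for large $\lambda$,
$$(\ell/\ell_1)U_t\le V_t\le2U_t.\tag{6}$$
Let $T=\inf\{t:V_t\ge\ell\}$. For $t<T$, (6) gives $G(\theta_t)<\ell_1$, hence $\theta_t\in\mathcal S$, and also $r_t\|y_t\|\le C$.

*Step 3: the drift.* Fix $t<T$ and drop the index $t$. Mark time $t+1$ by a plus sign. Put
$$\tilde y=y-\beta\mathcal Ay+\beta\xi,\qquad\Upsilon=\|\nabla G\|^2+\|y\|^2+\beta^2.$$
Then $\theta^+-\theta=-\alpha(\mathcal M\nabla G+\mathcal B\tilde y)$ and $\|y^+-\tilde y\|\le C\|\theta^+-\theta\|$. Step 1 gives
$$\mathbb E_t\|\tilde y\|^2\le(1-c\beta)\|y\|^2+C\beta^2,\qquad\mathbb E_t\|\theta^+-\theta\|^2\le C\alpha^2\Upsilon.$$
By Cauchy–Schwarz and Taylor's formula,
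$$\mathbb E_t\|y^+\|^2\le(1-c\beta)\|y\|^2+C\beta^2+C\alpha\Upsilon,\tag{7}$$
$$\mathbb E_tG(\theta^+)\le G-c\alpha\|\nabla G\|^2-\alpha\langle\nabla G,\mathcal B\,\mathbb E_t\tilde y\rangle+C\alpha^2\Upsilon.\tag{8}$$

Write $\psi=\psi_t(\theta_t)$ and $\psi^+=\psi_{t+1}(\theta_{t+1})$, and decompose
$$\langle\psi^+,y^+\rangle=\langle\psi,\tilde y\rangle+\langle\psi,y^+-\tilde y\rangle+\langle\psi^+-\psi,y^+\rangle.$$
The last two terms have expected absolute value at most $Cr\alpha\Upsilon$. The definition of $\psi$ gives $\langle\psi,\beta\mathcal Ay\rangle=\alpha\langle\nabla G,\mathcal B\,\mathbb E_t\tilde y\rangle$. Therefore
$$-\mathbb E_t\langle\psi^+,y^+\rangle\le-\langle\psi,y\rangle+\alpha\langle\nabla G,\mathcal B\,\mathbb E_t\tilde y\rangle+Cr\alpha\Upsilon.\tag{9}$$

Add (8), (9) and $\lambda r^2$ times (7). The terms containing $\mathcal B$ cancel. Using $r^+\le r$ and $r\beta=\alpha$, we obtain
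$$\mathbb E_tV^+\le V-c\alpha\big(\|\nabla G\|^2+\lambda r\|y\|^2\big)+Cr\alpha(1+\lambda r)\Upsilon+C\lambda\alpha^2,$$
with $c,C$ independent of $\lambda$. Fix $\lambda\ge4C/c$ large enough for (6), and take $t_0$ so large that $\lambda r_0\le1$. From now on constants may depend on $\lambda$. Absorbing the term in $\Upsilon$, and using $r\alpha\beta^2\le\alpha^2$, yields
$$\mathbb E_tV_{t+1}\le V_t-c\alpha_t\big(\|\nabla\Phi(\theta_t)\|^2+\lambda r_t\|y_t\|^2\big)+C\alpha_t^2\qquad(t<T).\tag{10}$$
Since $V_t\ge0$, summation gives
$$\mathbb E\sum_{t<T}\alpha_t\big(\|\nabla\Phi(\theta_t)\|^2+r_t\|y_t\|^2\big)\le C.\tag{11}$$

*Step 4: confinement.* Given the past, $V_{t+1}$ is a smooth function of $w_{t+1}$. By its definition and $\alpha_t\le r_t$, the gradient of this function at $w$ has norm at most $Cr_t(1+r_t\|w\|)$. For $t<T$ we have $r_t\|\mathbb E_tw_{t+1}\|\le C$. Moving from $\mathbb E_tw_{t+1}$ to $w_{t+1}$ thus changes the function by at most $C\alpha_t\|\xi_t\|(1+\alpha_t\|\xi_t\|)$. Since $\alpha_t\|y_t\|\le C$,
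$$\operatorname{Var}_t(V_{t+1})\le C\alpha_t^2(1+\|y_t\|^2)\le C\alpha_t^2+C\beta_0\alpha_tr_t\|y_t\|^2.$$

By (11), the martingale with increments $(V_{t+1}-\mathbb E_tV_{t+1})\mathbf 1_{t<T}$ has total variance at most $C(\beta_0+\sum_t\alpha_t^2)$. If $T<\infty$, then by (10) it reaches $\ell-V_0-C\sum_t\alpha_t^2$. This level tends to $\ell-\ell_0>0$ as $t_0\to\infty$. Doob's inequality gives
$$\mathbb P(T<\infty)\le C\Big(\beta_0+\sum_t\alpha_t^2\Big).$$
This proves (a), with $\mathcal E=\{T=\infty\}$.

*Step 5: convergence.* By (10), $V_{t\wedge T}+C\sum_{j\ge t}\alpha_j^2$ is a nonnegative supermartingale. Hence $V_t$ converges almost surely on $\mathcal E$. Since $\sum_t\alpha_t=\infty$, (11) provides a subsequence along which $\nabla\Phi(\theta_t)\to0$ and $r_t\|y_t\|^2\to0$. Under the hypothesis of (b), compactness gives $U_t\to0$ along this subsequence. By (6), the limit of $V_t$ is zero, which proves (b).

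Under the hypothesis of (c), put $m_t=\mathbb E[V_t\mathbf 1_{t<T}]$. Inequalities (6) and (10) give
$$m_{t+1}\le(1-c\alpha_t)m_t+C\alpha_t^2.$$
We may assume $c\alpha_t\le1$ and $(t+t_0)\alpha_t\ge2/c$. Then (5) gives $\alpha_{t+1}\ge\alpha_t(1-c\alpha_t/2)$. By induction, $m_t\le\max(m_0/\alpha_0,\,2C/c)\,\alpha_t$. Together with (6), this proves (c). ∎

### A.2 Global Convergence

The landscape results rest on the following proposition, proved in Appendix B.

**Proposition 8.** *Use fixed exploration. Let $K,\bar K\in\mathbb K$ and $\Delta=\bar K-K$, and define*
$$S_K=\sum_{j\ge0}(F^\top)^jD^{-1}F^j,\qquad H=R+B^\top\big(P_K-\tfrac\tau2S_K\big)B,\qquad E=\tfrac12\nabla f_\tau(K)D^{-1}.$$
*Then*
$$J(\bar K)-J(K)-\tfrac\tau2\big(\operatorname{Tr}(D^{-1}\bar D)-d\big)=\operatorname{Tr}\big(\bar D(2\Delta^\top E+\Delta^\top H\Delta)\big).\tag{12}$$
*If $\tau\ge0$, then $H\succeq(1-\tau/\tau_c)H^*$, and the left side of (12) is at most $f_\tau(\bar K)-f_\tau(K)$. If $\tau<0$, every critical point $K$ of $f_\tau$ is the optimal LQR gain for the state weight $Q+\frac{|\tau|}2D^{-1}$.*

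**Proof of Theorem 5.** We first check compactness. We always have
$$h\le\tfrac{d+k}2\log\big(J/\lambda_{\min}(\Gamma)\big).$$
Under fixed exploration, $h$ is also bounded below. Thus $J$ is bounded on every sublevel set of $f_\tau$ or $g_b$, for all real $\tau,b$. These sets are compact by Lemma 1. Under learned exploration, $J$ is bounded above and $h$ below on $\{f_\tau\le\ell\}$ if $\tau>0$, and on $\{g_b\le\ell\}$ if $\ell<0$. These sets are compact too.

Choose $\ell>\Phi(\theta_0)$, with $\ell<0$ in the frozen cases. Then $\mathcal S=\{\Phi\le\ell\}$ is a well around $\theta_0$ that contains all global minimizers.

We claim that for $\theta,\bar\theta\in\mathcal S$,
$$f_\tau(\bar\theta)-f_\tau(\theta)\ge-C\|\nabla f_\tau(\theta)\|\,\|\bar\theta-\theta\|+c\|\bar\theta-\theta\|^2.\tag{13}$$
The constants are uniform for $\tau$ in compact subsets of $[0,\tau_c)$ under fixed exploration, and of $(0,\infty)$ under learned exploration.

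Under fixed exploration, (13) follows from Proposition 8 and $\bar D\succeq D_\sigma$. Under learned exploration we use a convex parameterization, as in Sun and Fazel (2021). The function $\langle\Gamma,\Sigma\rangle-\frac\tau2\log\det\Sigma$ is strongly convex on the convex hull of the image of $\mathcal S$, a compact subset of $\mathcal C$. This gives (13) in the coordinate $\Sigma$, with the gradient taken along $\mathcal C$. On compact sets, the diffeomorphism of Lemma 1 changes distances and gradient norms by bounded factors. The claim follows.

Taking $\bar\theta$ to be a global minimizer in (13) gives
$$f_\tau(\theta)-\min f_\tau\le\frac{C^2}{4c}\|\nabla f_\tau(\theta)\|^2.$$
Taking both points to be minimizers gives uniqueness. This settles the offset cases.

For a frozen baseline, put $\Psi=-\log(-g_b)=-\log(b-J)-h$ on $\{J<b\}$. For $\theta\in\mathcal S$, the number $\tau=b-J(\theta)$ lies in a compact subset of $(0,\infty)$. In case (b) it is at most $b-J^*<\tau_c$. Convexity of $-\log$ gives
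$$\Psi(\bar\theta)-\Psi(\theta)\ge\frac{f_\tau(\bar\theta)-f_\tau(\theta)}{\tau},$$
and $\nabla\Psi(\theta)=\nabla f_\tau(\theta)/\tau$. So $\Psi$ satisfies (13). It therefore has a unique minimizer and is gradient dominated on $\mathcal S$. Both properties pass to $g_b=-e^{-\Psi}$, because $\Psi$ is bounded on $\mathcal S$. ∎

### A.3 Sharpness of the Window

**Proof of Theorem 6.** The minimum over a trap is attained in its interior, at a critical point that is not a global minimizer. For (a), it is therefore enough to prove the statements about critical points.

*Case $0\le\kappa\le1$.* At a critical point, $E=0$ and $H\succeq0$. By Proposition 8, the point is a global minimizer. Taking $\bar K=K^*$ in (12) gives $J(K)-J^*\le\tau d/2$.

*Case $d=1$, $\kappa<0$.* Let $\mathcal J(q)$ be the optimal average cost when the state weight is $q>0$. Put $\omega=BR^{-1}B^\top>0$ and $m_\pm=(A\pm1)^2$. The scalar Riccati equation gives
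$$\mathcal J(q)=\frac{D_\sigma}{2\omega}\Big(\omega q+A^2-1+\sqrt{(\omega q+m_+)(\omega q+m_-)}\Big)+\sigma^2\operatorname{Tr}R.$$
Hence
$$\mathcal J'(q)=\frac{D_\sigma}4\left(2+\sqrt{\frac{\omega q+m_+}{\omega q+m_-}}+\sqrt{\frac{\omega q+m_-}{\omega q+m_+}}\right).$$
Both functions $q/(\omega q+m_\pm)$ are nondecreasing, so $\sqrt q\,\mathcal J'(q)$ is nondecreasing.

By Proposition 8, a critical point $K$ is optimal for the weight $q_1=Q+|\tau|/(2D)$. We have $\mathcal J(q)\le J(K)+(q-Q)D$ for all $q$, with equality at $q_1$. Thus $\mathcal J'(q_1)=D$, and
$$(q_1-Q)\mathcal J'(q_1)=|\tau|/2,\qquad\mathcal J(q_1)=J(K)+|\tau|/2.$$
The left side of the first equation equals $(\sqrt{q_1}-Q/\sqrt{q_1})\sqrt{q_1}\mathcal J'(q_1)$, which is strictly increasing for $q_1>Q$. The critical point is therefore unique. It is the global minimizer, because sublevel sets are compact. Finally,
$$\mathcal J(q_1)-J^*\le\sqrt{q_1}D\int_Q^{q_1}\frac{dq}{\sqrt q}=2D\big(q_1-\sqrt{q_1Q}\big)\le2D(q_1-Q)=|\tau|.$$
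This gives $J(K)-J^*\le|\tau|/2$.

*Case $\kappa>1$.* Use Example 1 and write $K=(ae_d-\gamma)^\top$. Then $F=Z+e_1\gamma^\top$, so $D$ depends only on $(\gamma,\varepsilon)$. It is continuous and positive definite up to $\varepsilon=0$, because $(F,e_1)$ is controllable. Up to an additive constant,
$$f_\tau=\operatorname{Tr}D+(\gamma-ae_d)^\top D(\gamma-ae_d)-\tfrac\tau2\log\det D.\tag{14}$$
Since $B^\top D_\sigma^{-1}B=1$, the offset $\tau=\kappa\tau_c$ is continuous in $a$ and independent of $\varepsilon$. At $a=0$ we have $K^*=0$ and $P^*=\operatorname{diag}(d,\dots,1)$, so $\tau_c=2(d+1)/d$. Thus $m_\tau:=\tau d/(2(d+1))$ tends to $\kappa>1$ as $a\to0$.

Let $f_\tau^0$ denote (14) with $a=\varepsilon=0$, for any $\tau$ with $m_\tau>1$. When $\varepsilon=0$, the Lyapunov equation shows that all diagonal entries of $D$ equal $m=1+\gamma^\top D\gamma$. Hadamard's inequality gives
$$f_\tau^0\ge(d+1)(m-m_\tau\log m)-1,$$
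with equality exactly when $D=mI$. The latter means $m(I-FF^\top)=e_1e_1^\top$, which holds exactly when $\gamma=\pm\sqrt{1-1/m}\,e_d$. So $f_\tau^0$ has exactly two global minimizers, $\pm s_\tau e_d$, where $s_\tau=\sqrt{1-1/m_\tau}$.

Take a small closed ball $\mathcal S$ of stabilizing $\gamma$, centered at $-\sqrt{1-1/\kappa}\,e_d$, on which $\gamma^\top De_d<0$ when $\varepsilon=0$. At $a=\varepsilon=0$, the value of (14) at the center is strictly below its minimum on $\partial\mathcal S$. This persists for small $a>0$. Moreover, at $\varepsilon=0$,
$$f_\tau=f_\tau^0-2a\gamma^\top De_d+a^2D_{dd}.$$
For small $a>0$, this exceeds $\min f_\tau^0$ throughout $\mathcal S$. At $\gamma=s_\tau e_d$ it equals $\min f_\tau^0-am_\tau(2s_\tau-a)$, which is smaller than $\min f_\tau^0$. Fix such an $a$. All these strict inequalities persist for small $\varepsilon>0$, so $\mathcal S$ is a trap.

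*Case $d\ge2$, $\kappa<0$.* Use Example 2 with $\tau=-q$. We choose $q$, then $\varepsilon$, then $\mu$. Put $F_c=-I+e_1e_2^\top-e_1K$. Dividing the Lyapunov equation by $\mu$ gives
$$F_cD+DF_c^\top+\mu F_cDF_c^\top+\operatorname{diag}(\varepsilon,1,\dots,1)=0.$$
At $(K,\mu,\varepsilon)=0$, this linear equation is nonsingular, with solution
$$D=\begin{bmatrix}1/4&1/4\\1/4&1/2\end{bmatrix}\oplus\tfrac12I_{d-2}.$$
By continuity, there are $\varrho,c_0\in(0,1)$, depending only on $d$, such that $4c_0I\preceq D\preceq I$ whenever $\|K\|\le\varrho$ and $0<\mu,\varepsilon\le\varrho$. This positive solution certifies that those gains are stabilizing. Up to an additive constant,
$$f_\tau=KDK^\top+q\operatorname{Tr}D+\tfrac q2\log\det D.\tag{15}$$
On $\mathcal S=\{\|K\|\le\varrho\}$, the last two terms are $\mathcal O(q)$ uniformly. The first term vanishes at the center and is at least $4c_0\varrho^2$ on the boundary. Fix $q$ so small that $\mathcal S$ is a well for all $\mu,\varepsilon\le\varrho$.

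At every gain with $D\succeq c_0I$, (15) is at least $\frac{qd}2\log c_0$. The gain $K=e_2^\top$ has $D=\operatorname{diag}(\varepsilon,1,\dots,1)/(2-\mu)$, so there (15) is at most $1+qd+\frac q2\log\varepsilon$. For all sufficiently small $\varepsilon$, uniformly in $\mu$, no global minimizer satisfies $D\succeq c_0I$. In particular, $\mathcal S$ is a trap.

To match $\kappa$, note that
$$|\tau|/\tau_c=\frac{qd\mu}{2\varepsilon H^*},$$
where $H^*\ge1$ is continuous in $\mu$ and independent of $\varepsilon$. Shrink $\varepsilon$ until this ratio exceeds $|\kappa|$ at $\mu=\varrho$. The ratio tends to zero with $\mu$, so it equals $|\kappa|$ for some $\mu\in(0,\varrho)$. This completes (b).

For (c), let $x_t$ and $x_t^0$ be the stationary states under a stabilizing gain $K$ and under the zero gain, driven by the same noises. Then
$$x_t=x_t^0-\sum_{j\ge0}A^jBKx_{t-1-j},\qquad\sum_{j\ge0}\|A^jB\|=\sum_{j\ge0}\mu(1-\mu)^j=1.$$
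For a unit vector $n$, the triangle inequality in $L^2$ gives
$$\sqrt{n^\top Dn}\ge2\sqrt{c_0}-\sqrt{KDK^\top}.$$
Thus $KDK^\top\le c_0$ implies $D\succeq c_0I$. Every global minimizer therefore has $J(K)\ge\sigma^2+c_0$, while $J^*\le J(0)\le\sigma^2+qd$. Hence $(J(K)-J^*)/|\tau|\ge c_0/q-d$, and $q$ can be taken arbitrarily small. ∎

### A.4 Deleting the Estimator

**Proof of Theorem 7.** By (4), a critical point $K$ of $g_0$ is a critical point of $f_\tau$ with $\tau=-J(K)$. For $d=1$, Theorem 6(a) gives $J(K)-J^*\le J(K)/2$, so $J(K)\le2J^*$.

Now consider Example 3. Sublevel sets of $g_0$ are compact, so a critical point $K$ exists. By Proposition 8, it is optimal for the weight $Q_1=\nu^4I+\frac12J(K)D^{-1}$.

Since $A=B=R=I$, the Riccati equation decouples in an orthonormal eigenbasis of $Q_1$. In this basis $K$ is diagonal, with entries $\lambda_i\in(0,1)$. The entries of $Q_1$ are $\lambda_i^2/(1-\lambda_i)$, and those of $D^{-1}$ are $\lambda_i(2-\lambda_i)$. Hence
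$$\frac{\lambda_i}{(1-\lambda_i)(2-\lambda_i)}-\frac{\nu^4}{\lambda_i(2-\lambda_i)}=\frac{J(K)}2.$$
The left side is strictly increasing on $(0,1)$, so $K=\lambda I$. Substituting
$$J(\lambda I)=d\left(\frac{\nu^4+\lambda^2}{\lambda(2-\lambda)}+\nu\right)\tag{16}$$
gives
$$\frac1{1-\lambda}-\frac d2=\Big(1+\frac d2\Big)\frac{\nu^4}{\lambda^2}+\frac{d\nu(2-\lambda)}{2\lambda}.\tag{17}$$
The left side of (17) is strictly increasing, and the right side is positive and decreasing. The critical point is therefore unique. Theorem 4(b), applied to a sublevel set, gives convergence to it from every $K_0$.

Let $\nu\to0$. If $d\ge3$, (17) forces $\lambda>1-2/d$. Its right side then tends to zero, so $\lambda\to1-2/d$.

If $d\le2$, the left side is positive at each fixed $\lambda>0$, while the right side tends to zero. Thus the root tends to zero. Equation (17) then shows that $\nu/\lambda$ is bounded, and that its right side is $(1+o(1))\,d\nu/\lambda$. The left side tends to $1/2$ for $d=1$, and is asymptotic to $\lambda$ for $d=2$. This gives $\lambda\sim2\nu$ and $\lambda\sim\sqrt{2\nu}$, respectively.

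Finally, $K^*=\lambda_*I$ with $\lambda_*^2/(1-\lambda_*)=\nu^4$. So $K^*\to0$ and $J^*\sim d\nu$. Substitution into (16) yields Table 2, and hence both suprema. ∎

## B Proof of Propositions

**Proof of Proposition 3.** Put $X=\Gamma+L^\top\Omega L-\Omega$. Then $\mathbb E[\delta\mid z]$ equals $z^\top Xz$ plus a constant. Since $z$ and $z'$ have the same law, $\mathbb E\delta=J-b=-\tau$. Therefore
$$\mathbb E[\delta\mid z]=z^\top Xz-\operatorname{Tr}(X\Sigma)-\tau.$$
The Gaussian moment identity $\mathbb E[(z^\top Xz)zz^\top]=2\Sigma X\Sigma+\operatorname{Tr}(X\Sigma)\Sigma$ gives (2). This expression vanishes exactly when $X=\frac\tau2\Sigma^{-1}$, which is (3). The solution is unique because $\rho(L)<1$.

The differential of $f_\tau$ is $\langle\Gamma-\frac\tau2\Sigma^{-1},\mathrm d\Sigma\rangle$. Apply Lemma 2 with this weight and keep the terms of first order in $\bar\theta-\theta$. This gives the first two formulas in (4). The third follows from $\nabla g_b=e^h(\nabla J+(J-b)\nabla h)$. ∎

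**Proof of Proposition 8.** By (1),
$$z^\top\Sigma^{-1}z=x^\top D^{-1}x+\sigma^{-2}\|u+Kx\|^2.$$
Consequently $N^\top\Sigma^{-1}N=D^{-1}$, $(\Sigma^{-1})^{22}=\sigma^{-2}I$, and
$$\langle\Sigma^{-1},\bar\Sigma-\Sigma\rangle=\operatorname{Tr}(D^{-1}\bar D)-d+\sigma^{-2}\operatorname{Tr}(\bar D\Delta^\top\Delta).\tag{18}$$
Let $\Omega$ solve (3) and put $P=N^\top\Omega N$. Since $MN=F$,
$$P=Q+K^\top RK-\tfrac\tau2D^{-1}+F^\top PF.$$
Thus $P=P_K-\frac\tau2S_K$, and (3) gives $\Omega^{22}=H-\frac\tau{2\sigma^2}I$. Substituting this and (18) into Lemma 2 proves (12).

Let $\tau\ge0$. The inequality $\log\det(D^{-1}\bar D)\le\operatorname{Tr}(D^{-1}\bar D)-d$ gives the comparison with $f_\tau$. Next, $S_K\succeq0$ and
$$\operatorname{Tr}(S_KD_\sigma)=\operatorname{Tr}\Big(D^{-1}\sum_{j\ge0}F^jD_\sigma(F^\top)^j\Big)=d.$$
Hence $S_K\preceq dD_\sigma^{-1}$. Together with $P_K\succeq P^*$, this gives
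$$H\succeq H^*-\tfrac{\tau d}2B^\top D_\sigma^{-1}B\succeq(1-\tau/\tau_c)H^*.$$

If $\tau<0$, then $H\succ0$. The left side of (12) is the difference between the average costs of $\bar K$ and $K$ for the state weight $Q+\frac{|\tau|}2D^{-1}$. When $E=0$, it is nonnegative for every $\bar K$. ∎

## C Proof of Auxiliary Lemmas

**Proof of Lemma 1.** Every $\Sigma\succ0$ has the block form in (1) for exactly one triple: $D=\Sigma^{11}$, $K=-\Sigma^{21}D^{-1}$, and the Schur complement $\Lambda\succ0$. For this triple, $M\Sigma M^\top=FDF^\top+B\Lambda B^\top$. The constraint in $\mathcal C$ is therefore the Lyapunov equation in (1), which has a positive definite solution exactly when $K\in\mathbb K$. Both directions of the correspondence are smooth.

An upper bound on $J$ bounds $\operatorname{Tr}\Sigma$. A lower bound on $h$ then keeps the eigenvalues of $\Sigma$ away from zero, which proves compactness. Fixed exploration is the closed slice $\Lambda=\sigma^2I$. ∎

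**Proof of Lemma 2.** Put $P=N^\top\Omega N$, so that $X=\Omega-M^\top PM$. Since $M\bar\Sigma M^\top=\bar D-D_0$,
$$\langle X,\bar\Sigma\rangle=\langle\bar N^\top\Omega\bar N-P,\bar D\rangle+\langle\Omega^{22},\bar\Lambda\rangle+\langle P,D_0\rangle.$$
Direct expansion gives $\bar N^\top\Omega\bar N-P=\Delta^\top E+E^\top\Delta+\Delta^\top\Omega^{22}\Delta$. Subtracting the same identity at $\bar\theta=\theta$ proves the lemma. ∎
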